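# Optimal Private Continual Release of Real-Valued Streams for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which the running sum of a random real-valued stream can be released under differential privacy. Perrier, Asghar and Kaafar bounded this error for light-tailed distributions by clipping at one privately estimated threshold. We show that, for every distribution with finite mean, the optimal error is given by an explicit integral of its tail. The lower bound holds even for offline mechanisms that know the distribution. The matching mechanism separates observations by magnitude and updates rare magnitudes less often. It needs no bound on the values, no bound on the stream length and no time lag. A second version knows nothing about the distribution and attains the optimal rate under a mild regularity condition. For Pareto tails all logarithmic factors disappear, and releasing every running sum costs only a constant factor more than releasing the last one.

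## I. Introduction

A transport operator may wish to publish the running average of journey times, and a retailer that of purchase amounts. In such streams most readings are small, a few are very large, and no useful upper bound is available. Large readings are also the hardest to hide. For values in $[0,B]$, the binary tree (BT) algorithm [2], [3] releases each of $n$ running sums with $\epsilon$-differential privacy and error $O(B\log^{3/2}n/\epsilon)$, however rarely values near $B$ occur.

Perrier, Asghar and Kaafar [1] replaced $B$ by a threshold $\tau$ learned from the data. Their $(\epsilon,\delta)$-private mechanism withholds its output during a time lag, estimates a quantile, enlarges it by a factor logarithmic in $n$, and clips at the result. On light-tailed i.i.d. streams its error is $O(\tau\log^{3/2}n/\epsilon)$ with constant probability. Later work chooses the threshold better or lets it grow [4]–[6], but still scales the noise of the whole tree to the current threshold. For binary streams the optimal error has recently been determined [7], [8]. These results do not say what the optimal error is for a given distribution of real values.

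In this paper we answer that question. For example, fix $\epsilon$ and let the observations be independent copies of $X$, with median $\mu$. The least expected maximum error of an $\epsilon$-private mechanism is
$$\Theta\Big(\int_0^\infty\big(\ell(x)+\ell(x)^2\big)\,dx\Big),\qquad \ell(x)=\log\big(1+n\Pr[|X-\mu|>x]\big),$$
with constants that depend neither on $n$ nor on the distribution. We give the corresponding formulas for approximate privacy and for the error at each step. We also show how to reach these rates when the distribution is unknown.

For Pareto tails of index $a>1$, the error falls from order $n^{1/a}\log^{\frac32(1-1/a)}n$, at the best single threshold, to $n^{1/a}$. Within the light-tailed class of [1] the gain can be a factor of $\log n$. For the exponential distribution we show that the logarithmic enlargement of the threshold in [1] is unavoidable.

## II. Background

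### A. Problem Statement

A stream $\sigma$ is a sequence of nonnegative reals, with running sums $c(\sigma,t)=\sum_{i\le t}\sigma(i)$. A mechanism $M$ outputs estimates $\hat c(\sigma,t)$. It is *online* if the $t$th estimate uses only the first $t$ observations. Put $Z_t=\hat c(\sigma,t)-c(\sigma,t)$ and
$$\mathrm{err}_{\rm step}=\max_{t\le n}\mathbb E|Z_t|,\qquad \mathrm{err}_{\max}=\mathbb E\max_{t\le n}|Z_t|.$$
Expectations are over both the stream and the mechanism. As in [1], $M$ is *$(\alpha,\beta)$-useful* if $\Pr[|Z_t|>\alpha]\le\beta$ for every $t\le n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

### B. Privacy Definitions

A mechanism is *$(\epsilon,\delta)$-private* if $\Pr[M(\sigma)\in\mathcal O]\le e^\epsilon\Pr[M(\sigma')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all streams that differ in one position. Privacy involves no distributional assumption. Throughout,
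$$0<\epsilon\le1,\qquad 0\le\delta\le\epsilon/256,\qquad \Lambda=\ln(\epsilon/\delta),$$
with $\Lambda=\infty$ if $\delta=0$.

We use the Laplace and exponential mechanisms and basic adaptive composition [9], [10]. We also use *group privacy*, obtained by iterating the definition. If $\sigma,\sigma'$ differ in at most $\gamma$ positions, then
$$\Pr[M(\sigma)\in\mathcal O]\le e^{\gamma\epsilon}\big(\Pr[M(\sigma')\in\mathcal O]+\delta/\epsilon\big).\tag{1}$$

### C. Statistical Definitions

A *tail* is a function $G(x)=\Pr[X>x]$, $x\ge0$, where $X\ge0$ has finite mean. Its quantile function is $Q(p)=\inf\{x\ge0:G(x)\le p\}$, so that $Q(p)>x$ if and only if $G(x)>p$.

A stream is *$G$-dominated* if its observations are independent and $\Pr[\sigma(i)>x]\le G(x)$ for all $i,x$. The observations need not be identically distributed.

Define
$$h(y)=\log_2(1+y),\qquad s(d)=\sqrt{(1+d)\min(1+d,\Lambda)},$$
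$$\varphi(y)=h(y)\,s(h(y)),\qquad \chi(y)=h(y)\,s(h(y))^2.$$

**Definition 1 (Tail integrals).** With $y(x)=\epsilon nG(x)$, let
$$T=\frac1\epsilon\int_0^\infty\min(y(x),1)\,dx,$$
$$\Psi_{\rm step}(G)=T+\frac1\epsilon\Big(\int_{y(x)\ge1}x\,\chi(y(x))\,dx\Big)^{1/2},\qquad \Psi_{\max}(G)=\frac1\epsilon\int_0^\infty\varphi(y(x))\,dx.$$

**Fact 1.** Let $f$ be either of the nondecreasing functions $\varphi,\chi$.

(a) We have $\min(y,1)\le h(y)\le f(y)\lesssim y$ and $h^2\le\chi$. For $b\ge1$, $f(by)\lesssim bf(y)$.

(b) We have $f(y+z)\lesssim f(y)+z$, and $\mathbb Ef(R)\lesssim f(\mathbb ER)$ for every random $R\ge0$.

(c) Fix $a>0$. Up to factors depending only on $a$, $\Psi_{\rm step}$ and $\Psi_{\max}$ equal, respectively,
$$T+\frac1\epsilon\Big(\int_{y\ge a}x\chi(y)\,dx\Big)^{1/2}\quad\text{and}\quad T+\frac1\epsilon\int_{y\ge a}\varphi(y)\,dx.$$

*Proof.* The first claims of (a) follow from $\sqrt{1+d}\le s(d)\le1+d$. If $y\le1$, then $f(by)\lesssim by\le bf(y)$. If $y\ge1$, then $h(by)\le(1+\log_2b)h(y)$, so $f(by)\le(1+\log_2b)^3f(y)$.

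For (b), use $f(y+z)\le f(2y)+f(2z)$ and $f(R)\lesssim(1+R/\mathbb ER)f(\mathbb ER)$.

For (c), the set $\{y\ge\min(a,1)\}$ is an interval starting at $0$ of length at most $\epsilon T/\min(a,1)$. Also $f(y)\le C_a\min(y,1)$ whenever $y\le\max(a,1)$. ∎

### D. The Binary Tree Counter

We use the following form of the BT algorithm for streams of unknown length [3].

**Lemma 2.** There is an online counter that maps reals $u_1,u_2,\dots$ to $u_1+\dots+u_j+\nu_j$ and is $(\epsilon/4,\delta/4)$-private with respect to changing one input by at most $1$. The noise is independent of the input. Each $\nu_j$ is a sum of independent centred Laplace and Gaussian variables, $\nu_0=0$, and for every integer $R\ge0$,
$$\max_{j\le R}\mathbb E\nu_j^2\lesssim\chi(R)/\epsilon^2,\qquad \mathbb E\max_{j\le R}|\nu_j|\lesssim\varphi(R)/\epsilon.$$

*Proof.* For each $a\ge1$, build a tree with $a$ levels over inputs $2^{a-1},\dots,2^a-1$. Each input lies in one tree. If $a\le\Lambda$, add $\mathrm{Lap}(4a/\epsilon)$ to each node sum, which is $(\epsilon/4,0)$-private.

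Otherwise add $N(0,a/\eta^2)$, where $\eta=\epsilon/(4\sqrt{8\Lambda})$. In the worst case the privacy loss is $\eta^2/2+\eta\zeta$ with $\zeta$ standard normal. The additive privacy parameter is therefore at most
$$\mathbb E(\eta^2/2+\eta\zeta-\epsilon/4)_+\le\eta\,\mathbb E(\zeta-\sqrt{2\Lambda})_+\le\eta e^{-\Lambda}\le\delta/4.$$

For $1\le j\le R$, the $j$th prefix is a union of $O(h(R))$ nodes, each with noise of scale $O(s(h(R))/\epsilon)$. This gives the variance bound. It also gives $\mathbb Ee^{\pm\theta\nu_j}\le e^{O(h(R))}$ for some $\theta\asymp\epsilon/s(h(R))$. Hence $\mathbb E\max_{j\le R}|\nu_j|\le\theta^{-1}(\ln 2R+O(h(R)))$. ∎

### E. Results

A statement about $\mathrm{err}$ and $\Psi$ without subscripts holds for both error measures. All upper bounds are achieved online and for every $n$ simultaneously. All lower bounds allow the mechanism to know $n$ and to see the whole stream.

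**Theorem 1 (Known tail bound).** For every tail $G$, some $(\epsilon,\delta)$-private mechanism has $\mathrm{err}\lesssim\Psi(G)$ on all $G$-dominated streams. Every $(\epsilon,\delta)$-private mechanism has $\mathrm{err}\gtrsim\Psi(G)$ on some $G$-dominated stream.

**Theorem 2 (Each distribution separately).** Let $X\ge0$ have distribution function $F$, finite mean and median $\mu=F^{-1}(1/2)$. Let $G^*$ be the tail of $|X-\mu|$. The least error of an $(\epsilon,\delta)$-private mechanism on an i.i.d. stream from $F$ lies between $\Psi(G^*)/C_\epsilon$ and $C\,\Psi(G^*)$. Here $C$ is absolute and $C_\epsilon$ depends only on $\epsilon$.

For a tail $G$, put $g_0=G(0)$ and $g_k=G(2^{k-1})$ for $k\ge1$. Let
$$r_k=\max_{0\le i\le k}\,(k+1-i)\,g_k/g_i\ \in[1,k+1],$$
with $r_k=1$ if $g_k=0$. This number is large only when the tail decays very slowly over many doublings of $x$.

**Theorem 3 (Unknown distribution).** One $(\epsilon,\delta)$-private mechanism, given only $\epsilon$ and $\delta$, has the following guarantee. For every $X\ge0$ with finite mean, on independent copies of $X$,
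$$\mathrm{err}\lesssim\Psi(G)+\Delta,\qquad \Delta=\sum_{k\ge0}2^k\min(ng_k,\,r_k/\epsilon),$$
where $G$ is the tail of $\max(X,1)$. If $r=\sup_kr_k$ is finite, then $\mathrm{err}\lesssim r\,\Psi(G)$.

Section VII shows that $r$ is finite for the usual distributions, and that $\Delta$ cannot be dropped in general.

## III. Motivation and Overview of the Mechanism

### A. Motivation

Clipping at $\tau$ and running the Laplace BT algorithm incurs noise and bias of total order
$$\frac\tau\epsilon\log^{3/2}n+n\int_\tau^\infty G(x)\,dx.\tag{2}$$
The first term multiplies two unrelated quantities. The scale $\tau$ is set by the rare large values, while the height $\log n$ of the tree is set by the frequent small ones.

Suppose only $N$ observations have magnitude about $x$. In a random stream they are spread over time, so it is enough to update their total about $\epsilon N$ times. A tree of height $\log(\epsilon N)$ then suffices for them.

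### B. Overview of the Mechanism

Class $0$ is the interval $[0,1]$, and class $k\ge1$ is $(2^{k-1},2^k]$. Each class has a buffer and an independent counter from Lemma 2. A *schedule* specifies the times at which each class is flushed.

> **Mechanism 1.** At time $t$:
> 1. Add $\sigma(t)$ to the buffer of its class.
> 2. For each class $k$ scheduled at $t$, feed its buffer total, divided by $2^k$, to its counter, and empty the buffer. Do this even if the total is zero.
> 3. Release $\sum_k2^k\cdot(\text{latest output of counter }k)$. Unused counters contribute $0$.

For Theorem 1 we use a *fixed schedule*. Rescale the values so that $G(0)\le2G(1/2)$. This is possible by right-continuity, and both $\mathrm{err}$ and $\Psi$ scale linearly. Flush class $k$ at the multiples of $\lceil4/(\epsilon g_k)\rceil$, or never if $g_k=0$.

For Theorem 3 we use the *estimated schedule* of Section IV. There $G(0)=G(1/2)=1$ already.

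### Privacy

Given the schedule, changing one observation changes one input of at most two counters, each by at most $1$. The mechanism with a fixed schedule is thus $(\epsilon/2,\delta/2)$-private. The estimated schedule will be an $(\epsilon/2,0)$-private function of the stream that does not use the counters. By composition, that version is $(\epsilon,\delta)$-private.

## IV. Privately Estimating the Schedule

### A. The Estimator

Divide time into epochs of lengths $2^j\lceil1/\epsilon\rceil$, $j=0,1,\dots$. No class is flushed in the first epoch. At the end of an epoch of length $m$, let $N_k$ be the number of its observations in class $k$, and let $N_{\ge k}=\sum_{i\ge k}N_i$.

> **Mechanism 2.**
> 1. Draw $K\in\{0,1,\dots\}$ with probability proportional to $8^{-K}\exp(-\epsilon N_{\ge K}/8)$.
> 2. Let $\hat N_k=N_k+\mathrm{Lap}(8/\epsilon)$. Only the values with $k<K$ need to be generated.
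> 3. In the next epoch, flush each class $k<K$ every $\lceil m/\max(1,\epsilon\hat N_k)\rceil$ steps and at the last step. Do not flush the other classes.

Step 1 is an exponential mechanism whose score has sensitivity $1$. Step 2 releases a histogram of sensitivity $2$. Each is $(\epsilon/4,0)$-private and the epochs are disjoint, so the schedule is $(\epsilon/2,0)$-private.

The estimate can fail in two ways. Flushing too rarely leaves observations in the buffers, and flushing too often adds noise. We bound these in turn, in the setting of Theorem 3. Class $k$ then has probability $\pi_k=g_k-g_{k+1}$.

### B. Error due to Underestimation

Call an epoch *bad for $k$* if it is the first epoch, or if the values that determine its schedule satisfy $K\le k$ or $\hat N_k<m\pi_k/4$.

**Lemma 3.** The expected total number of class-$k$ observations in epochs bad for $k$ is $\lesssim r_k/\epsilon$.

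*Proof.* Assume $\pi_k>0$. For $i\le k$,
$$g_i-g_{k+1}\ge\pi_kg_i/g_k\ge(k+1-i)\pi_k/r_k.$$
The variable $N_{\ge i}-N_{\ge k+1}$ is binomial with mean $m(g_i-g_{k+1})$, and $1-e^{-\epsilon/8}\ge\epsilon/9$. Comparing the weights of $i$ and $k+1$ gives
$$\Pr[K=i]\le8^{k+1-i}\,\mathbb Ee^{-\epsilon(N_{\ge i}-N_{\ge k+1})/8}\le u^{k+1-i},\qquad u=8e^{-\epsilon m\pi_k/(9r_k)}.$$
So $\Pr[K\le k]\le\min(1,\sum_{j\ge1}u^j)\le2u$.

If $\hat N_k<m\pi_k/4$, then $N_k<m\pi_k/2$ or the noise is below $-m\pi_k/4$. These events have probabilities at most $e^{-m\pi_k/8}$ and $e^{-\epsilon m\pi_k/32}$.

The next epoch is therefore bad with probability at most $18e^{-\epsilon m\pi_k/(32r_k)}$, independently of its own $2m$ observations. Since $m$ doubles from epoch to epoch, the expectation is at most
$$\lceil1/\epsilon\rceil+36\sum_mm\pi_ke^{-\epsilon m\pi_k/(32r_k)}\lesssim r_k/\epsilon.\qquad∎$$

### C. Upper Bound on the Number of Flushes

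Let $R_k$ be the number of flushes of class $k$ by time $n$. Put
$$y_k=\epsilon ng_k,\qquad z_k=\sum_{i=0}^k8^{i-k}h(y_i).$$

**Lemma 4.** $\mathbb ER_k\lesssim y_k+z_k$.

*Proof.* Consider an epoch of length $m$, and let $I$ be the least $i\ge1$ with $N_{\ge i}\le1/\epsilon$. The weight of $I$ is at least $8^{-I}e^{-1/8}$. The weights above $k$ total at most $8^{-k}/7$. Given the data, $K>k$ thus has probability at most $\min(1,8^{I-k})$.

Also $\Pr[I>i]\le\min(1,\epsilon mg_i)$. For $i\ge1$ this is Markov's inequality, and for $i=0$ the right side is $1$. Hence
$$\Pr[K>k]\le\sum_{i=0}^k8^{i+1-k}\min(1,\epsilon mg_i).$$

The next epoch flushes class $k$ at most $3\max(1,\epsilon\hat N_k)\mathbf 1\{K>k\}$ times. The Laplace noise is independent of $K$, so this has expectation at most $3\epsilon mg_k+27\Pr[K>k]$. Sum over the epoch lengths $m\le n$, using $\sum_mm\le2n$ and $\sum_m\min(1,\epsilon mg_i)\lesssim h(y_i)$. ∎

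For the fixed schedule $R_k\le y_k$, so the conclusion of Lemma 4 holds there as well.

## V. Utility Analysis

We treat both schedules together. If $R_k(t)$ counts the flushes of class $k$ by time $t$, and $\nu_{k,j}$ is the noise of its counter, then
$$Z_t=\sum_k2^k\nu_{k,R_k(t)}-(\text{total left in the buffers}).$$

Let $k^*$ be the largest $k$ with $y_k\ge1$, or $-1$ if there is none. Since $g_k\le2G(x)$ on $[2^{k-2},2^{k-1})$, Fact 1 gives
$$\sum_k2^k\min(y_k,1)\lesssim\epsilon T,\qquad \sum_k2^k\varphi(y_k)\lesssim\epsilon\Psi_{\max},\qquad \Sigma:=\sum_{k\le k^*}4^k\chi(y_k)\lesssim(\epsilon\Psi_{\rm step})^2.\tag{3}$$

### A. Error due to Buffering

**Lemma 5.** Take independent indicators with means at most $p\in(0,1]$. Let $W_t$ be the sum of those with index in $(t-b,t]$, where $b=\lceil4/(\epsilon p)\rceil$. Then
$$\max_{t\le n}\mathbb EW_t\lesssim\min(\epsilon np,1)/\epsilon,\qquad \mathbb E\max_{t\le n}W_t\lesssim h(\epsilon np)/\epsilon.$$

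*Proof.* Both quantities are at most $np$, and $bp\le5/\epsilon$. This proves the first bound, and the second when $\epsilon np\le1$.

Otherwise cut the indices into at most $1+\epsilon np$ blocks of length $b$. Each block sum $Y$ satisfies $\mathbb Ee^Y\le e^{2bp}$, so the largest has mean at most $\ln(1+\epsilon np)+10/\epsilon$. A window meets at most two blocks. ∎

Under the fixed schedule, buffer $k$ holds at most $2^kW_t$, where the indicators mark nonzero class-$k$ observations and $p=g_k$.

Under the estimated schedule, a class-$k$ observation in an epoch that is not bad for $k$ is flushed within $\lceil4/(\epsilon\pi_k)\rceil$ steps. These observations obey the same bound with $p=\pi_k\le g_k$. By Lemma 3, the other class-$k$ observations up to time $n$ have expected total $\lesssim2^k\min(ng_k,r_k/\epsilon)$.

Sum over $k$ and apply (3). The buffers contribute $\lesssim T$ to $\mathrm{err}_{\rm step}$ and $\lesssim\Psi_{\max}$ to $\mathrm{err}_{\max}$. The estimated schedule adds $\lesssim\Delta$ to each.

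### B. Error due to Noise

The counters' noises are independent of each other and of the schedule. By Lemmas 2 and 4 and Fact 1(b), their contribution to $\epsilon\cdot\mathrm{err}_{\max}$ is
$$\lesssim\sum_k2^k\,\mathbb E\varphi(R_k)\lesssim\sum_k2^k(\varphi(y_k)+z_k)\lesssim\epsilon\Psi_{\max}.$$
The last step uses $\sum_k2^kz_k=\frac43\sum_i2^ih(y_i)$ and $h\le\varphi$.

At a single step, we add variances for $k\le k^*$ and expected absolute values for $k>k^*$. The contribution to $\epsilon\cdot\mathrm{err}_{\rm step}$ is
$$\lesssim\Big(\sum_{k\le k^*}4^k(\chi(y_k)+z_k)\Big)^{1/2}+\sum_{k>k^*}2^k(y_k+z_k).$$
Exchanging the order of summation gives $\sum_{k\le k^*}4^kz_k\le2\sum_{i\le k^*}4^ih(y_i)\le2\Sigma$. Since $h^2\le\chi$, we have $2^ih(y_i)\le\sqrt\Sigma$ for $i\le k^*$, and so
$$\sum_{k>k^*}2^kz_k\lesssim\sum_{i>k^*}2^iy_i+\sum_{i\le k^*}4^{i-k^*}2^ih(y_i)\lesssim\epsilon T+\sqrt\Sigma.$$
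By (3), the contribution is $\lesssim\epsilon\Psi_{\rm step}$.

### C. Overall Error

The two estimates prove the upper bound in Theorem 1. They also prove Theorem 3, whose last claim follows from $\Delta\lesssim rT\le r\Psi$.

For the upper bound in Theorem 2, write $\sigma(i)=\mu+(\sigma(i)-\mu)_+-(\mu-\sigma(i))_+$. Both positive parts form $G^*$-dominated streams. Run the fixed schedule on each, at privacy cost $(\epsilon/2,\delta/2)$ apiece.

*Small failure probability.* The fixed schedule is also $(\alpha,\beta)$-useful with
$$\alpha\lesssim\big(\Psi_{\rm step}+Q(\beta/3n)\big)\ln(3/\beta).$$
Indeed, classes above $k^*$ are not flushed by time $n$. The noise is thus a sum of independent Laplace and Gaussian variables of total variance $\lesssim\Psi_{\rm step}^2$. The buffered total is a sum of independent terms, one per observation, with total mean $\lesssim T$. All these terms are at most $Q(\beta/3n)$, except with probability $\beta/3$. Chernoff bounds for the noise and for the truncated terms give the claim.

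## VI. Optimality

We prove the two lower bounds together. *Case 1* refers to Theorem 1, and there we set $\kappa=\epsilon$. *Case 2* refers to Theorem 2, and there we set $G=G^*$ and $\kappa=\epsilon^2$. Fix an $(\epsilon,\delta)$-private mechanism $M$.

We build on the method of [7], [8], in which an accurate mechanism lets an observer locate a small change by descending a tree. Here changes of different magnitudes are planted at different depths, all within one input distribution. Each magnitude forces error in its own band of depths, and these errors add up.

### A. The Hard Stream

Let $5^H\le n<5^{H+1}$, and form the complete $5$-ary tree of intervals on $\{1,\dots,5^H\}$. The children of a node $v$, from left to right, are $v_1,\dots,v_5$.

A *band* is an integer $D=3600\cdot2^j$, $j\ge0$, with
$$p_D:=64^D/(\kappa n)<1.$$
This implies $2D\le H$. The depth ranges $[D,2D)$ of distinct bands are disjoint.

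Draw $U_1,\dots,U_n$ independently and uniformly from $(0,1)$. A position $i\le5^H$ is a *$D$-candidate* if $p_D/2<U_i\le p_D$. No position is a candidate for two bands. Each position is now switched *on* or *off*.

*Case 1.* For each band $D$ and each node $\ell$ of depth $2D$, draw an independent uniform $\theta_\ell\in[0,1]$. Each $D$-candidate in $\ell$ is on independently with probability $\theta_\ell$. Non-candidates are off. Set $\sigma(i)=Q(U_i)$ if $i$ is on, and $\sigma(i)=0$ otherwise. Given the $\theta_\ell$, this stream is $G$-dominated. Any guarantee for all $G$-dominated streams therefore holds for it.

*Case 2.* Each position is on independently with probability $1/2$. Set $\sigma(i)=F^{-1}(1-U_i/2)$ if $i$ is on, and $\sigma(i)=F^{-1}(U_i/2)$ otherwise. This stream is i.i.d. from $F$. The gap $\Gamma(u)=F^{-1}(1-u/2)-F^{-1}(u/2)$ is nonincreasing, and $\Gamma(U_i)\ge|\sigma(i)-\mu|$. Hence $G(\Gamma(u))\le u$, that is, $\Gamma(u)\ge Q(u)$.

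In both cases, switching on a $D$-candidate raises its value by at least $Q(p_D)$.

**Lemma 6.** Let $D$ be a band, $\ell$ a node of depth $2D$, and $\gamma\le D/\epsilon$ a positive integer. There is a coupling $(\sigma,\sigma')$ of two copies of the hard stream such that, with probability at least $7/8$, $\sigma$ results from $\sigma'$ by switching on exactly $\gamma$ of the $D$-candidates in $\ell$.

*Proof.* Let the copies share all the $U_i$, and all states except those of the $J$ $D$-candidates in $\ell$. Given this information, the number $Y$ of these candidates that are on is uniform on $\{0,\dots,J\}$ in Case 1 and $\mathrm{Bin}(J,1/2)$ in Case 2. Given $Y$, the set of them is uniform.

The law of $Y$ is unimodal, so its total variation distance from that of $Y+\gamma$ is at most $\gamma$ times its largest atom. That atom is at most $(J+1)^{-1}$ in Case 1 and $(J+1)^{-1/2}$ in Case 2. Couple two copies $Y,Y'$ to maximize $\Pr[Y=Y'+\gamma]$. Order the candidates at random, and switch on the first $Y$ in $\sigma$ and the first $Y'$ in $\sigma'$.

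Finally, $J$ is binomial with mean $5^{H-2D}p_D/2\ge2^D/(10\kappa)$, and $\mathbb E(J+1)^{-1}\le1/\mathbb EJ$. The failure probability is thus at most $10D2^{-D}$ in Case 1 and $\sqrt{10}\,D2^{-D/2}$ in Case 2. ∎

### B. Error Forced in One Band

Following [8], a *probe* $\omega_v(z)$ is a measurable function of $(z_t)_{t\in v}$ that increases by $a$ when all these coordinates increase by $a$. Given a probe for every node, put
$$A_v(z)=2\omega_{v_3}(z)-\omega_{v_1}(z)-\omega_{v_5}(z).$$
Let $Z$ be the error vector of $M$ on the hard stream. Let $v^0,\dots,v^H$ be an independent uniform path from the root to a leaf.

**Lemma 7.** For each band $D$ there is $\rho_D\gtrsim Q(p_D)s(D)/\epsilon$ with the following property. For any probes, with probability at least $3/4$, at least $D/2$ of the depths $d\in[D,2D)$ satisfy $|A_{v^d}(Z)|\ge\rho_D/2$.

*Proof.* If $Q(p_D)=0$, take $\rho_D=0$. Otherwise set
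$$\lambda=\min(\Lambda/2,\,D/3600)\ge1,\qquad \gamma=\lfloor\lambda/\epsilon\rfloor,\qquad w=\gamma Q(p_D),\qquad \rho_D=\frac w{30}\sqrt{D/\lambda}.$$
Then $\rho_D\ge2w$. Since $\gamma\ge\lambda/(2\epsilon)$, $\rho_D$ has the stated size.

Let $\psi(a)$ be $a/\rho_D$ clipped to $[-1,1]$. Let $\xi_d=1$ if $v^{d+1}$ is the second child of $v^d$, let $\xi_d=-1$ if it is the fourth, and let $\xi_d=0$ otherwise. Define the score
$$S(z)=\sum_{d=D}^{2D-1}\xi_d\,\psi(A_{v^d}(z)).$$

Draw the path, and then draw $(\sigma,\sigma')$ from Lemma 6 with $\ell=v^{2D}$. Let $\mathcal C$ be the event that the coupling succeeds. The marginals do not depend on $\ell$, so each of $\sigma,\sigma'$ on its own is independent of the path. Write $c(\sigma)$ for the vector of running sums, and take $Z=M(\sigma)-c(\sigma)$.

*Privacy keeps the score small.* The vector $M(\sigma')-c(\sigma')$ is independent of the path. Given this vector, its score is a sum of $D$ martingale differences in $[-1,1]$. By the Azuma–Hoeffding inequality, the score exceeds $3\sqrt{D\lambda}$ with probability at most $e^{-4.5\lambda}$. Apply (1) conditionally on the path and on both streams. Averaging gives
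$$\Pr\big[\mathcal C,\ S(M(\sigma)-c(\sigma'))>3\sqrt{D\lambda}\big]\le e^{\lambda}(e^{-4.5\lambda}+e^{-\Lambda})\le e^{-3.5}+\tfrac1{16}.\tag{4}$$

*Accuracy makes the score large.* On $\mathcal C$, the vector $c(\sigma)-c(\sigma')$ is zero before $\ell$ and equals a constant $w'\ge w$ after $\ell$. When $\xi_d\ne0$, adding this vector to $Z$ changes $A_{v^d}$ by exactly $\xi_dw'$. Since $\psi$ is nondecreasing, on $\mathcal C$ we have
$$S(M(\sigma)-c(\sigma'))\ge S^+:=\sum_{d=D}^{2D-1}\xi_d\,\psi\big(A_{v^d}(Z)+\xi_dw\big).$$

Given $Z$ and $v^0,\dots,v^d$, the $d$th term has mean $\frac15[\psi(A+w)-\psi(A-w)]\ge0$, where $A=A_{v^d}(Z)$. When $|A|<\rho_D/2$, this mean equals $2w/(5\rho_D)=12\sqrt{\lambda/D}$.

Let $\mathcal E$ be the event that more than $D/2$ of the depths have $|A|<\rho_D/2$. On $\mathcal E$ the conditional means total at least $6\sqrt{D\lambda}$. The terms lie in $[-1,1]$, so Azuma–Hoeffding gives
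$$\Pr[S^+>3\sqrt{D\lambda}]\ge\Pr[\mathcal E]-e^{-4.5}.$$
Comparing with (4), we get $\Pr[\mathcal E]\le e^{-4.5}+\frac18+e^{-3.5}+\frac1{16}<\frac14$. ∎

### C. Adding the Bands

Put $\tilde y(x)=\kappa nG(x)$ and $a_0=2^{25200}$. If $\tilde y(x)\ge a_0$, some $D=3600\cdot2^j$ lies in $(h(\tilde y(x))/14,\,h(\tilde y(x))/7]$. For this $D$ we have $64^D<\tilde y(x)$, so $p_D<G(x)$. Thus $D$ is a band and $Q(p_D)>x$.

Writing $Q(p_D)=\int_0^{Q(p_D)}dx$ and $Q(p_D)^2=\int_0^{Q(p_D)}2x\,dx$, we obtain
$$\sum_DD\rho_D\gtrsim\frac1\epsilon\int_{\tilde y\ge a_0}\varphi(\tilde y)\,dx,\qquad \sum_DD\rho_D^2\gtrsim\frac1{\epsilon^2}\int_{\tilde y\ge a_0}x\chi(\tilde y)\,dx.\tag{5}$$

**Proposition 8.** On the hard stream, $\mathrm{err}_{\max}\gtrsim\sum_DD\rho_D$.

*Proof.* As in [8], let $\omega_v$ be the midpoint, and $V_v$ the length, of the interval $[\min_{t\in v}Z_t,\max_{t\in v}Z_t]$. The interval of a child lies inside that of its parent, so $|\omega_{v_i}-\omega_v|\le(V_v-V_{v_i})/2$. Hence
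$$|A_v|\le5\big(V_v-\operatorname{avg}_iV_{v_i}\big).$$
This telescopes along the random path, giving $\mathbb E\sum_{d<H}|A_{v^d}|\le10\,\mathrm{err}_{\max}$. By Lemma 7, band $D$ contributes at least $3D\rho_D/16$ to the left side. ∎

A guarantee at each step allows a small fraction of the errors to be arbitrarily large. We therefore need a robust probe, and use Huber's location estimator [15].

**Proposition 9.** If $M$ is $(\alpha,1/50)$-useful on the hard stream, then $\alpha^2\gtrsim\sum_DD\rho_D^2$.

*Proof.* We may assume $\alpha>0$. Let $L$ be the even convex function with $L(0)=0$ whose derivative at $a$ is $a$ clipped to $[-3\alpha,3\alpha]$. Put
$$f_v(a)=\operatorname{avg}_{t\in v}\big[L(a-Z_t)-L(Z_t)\big].$$
The least minimizer $\omega_v$ of $f_v$ is a probe. Let $V_v=f_v(\omega_v)$, and let $o_v$ be the fraction of $t\in v$ with $|Z_t|>\alpha$.

Suppose $o_v\le1/5$. Then $f_v'(2\alpha)\ge\frac45\alpha-\frac35\alpha>0$, and likewise $f_v'(-2\alpha)<0$. So $|\omega_v|<2\alpha$. Since $f_v$ is $3\alpha$-Lipschitz and $f_v(0)=0$, we get $-6\alpha^2\le V_v\le0$. The terms with $|Z_t|\le\alpha$ are quadratic on $[-2\alpha,2\alpha]$, so $f_v$ is $\frac45$-strongly convex there.

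If $o_v\le1/25$, these facts hold for $v$ and for all its children. Then
$$V_v-\operatorname{avg}_iV_{v_i}=\operatorname{avg}_i\big[f_{v_i}(\omega_v)-f_{v_i}(\omega_{v_i})\big]\ge\tfrac25\operatorname{avg}_i(\omega_{v_i}-\omega_v)^2\ge A_v^2/75,$$
where the last step is Cauchy–Schwarz.

Stop the path at the first node with $o_v>1/25$, or at depth $H$. Unless it stops at the root, its last node has $o_v\le1/5$. Telescoping gives
$$\mathbb E\sum_{d<\text{stop}}A_{v^d}^2\le450\,\alpha^2.$$

The sequence $o_{v^d}$ is a nonnegative martingale with mean at most $1/50$. By Doob's inequality it exceeds $1/25$ with probability at most $1/2$. So for each band, with probability at least $1/4$, the path is not stopped early and the event of Lemma 7 holds. That band contributes at least $D\rho_D^2/32$ to the left side. ∎

By Markov's inequality, Proposition 9 applies with $\alpha=50\,\mathrm{err}_{\rm step}$.

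### D. Error due to the Largest Observations

It remains to obtain the term $T$. This is forced by step $n$ alone.

*Case 1.* Suppose $\mathbb E|Z_n|\le a$ on all $G$-dominated streams. On the zero stream, $\Pr[|\hat c(\sigma,n)|>64a]\le1/64$. By (1), this probability is at most $e^3(\frac1{64}+\frac1{256})<\frac12$ on every stream with at most $3/\epsilon$ nonzero values. Call such streams *sparse*.

Take $\sigma(i)=Q(U_i)\mathbf 1\{U_i\le1/(\epsilon n)\}$. This stream is $G$-dominated, and $\mathbb Ec(\sigma,n)=T$. For each $i$, the other positions contain at most $2/\epsilon$ nonzero values with probability at least $1/2$, independently of $\sigma(i)$. Hence $\mathbb E[c(\sigma,n)\mathbf 1\{\sigma\text{ sparse}\}]\ge T/2$. It follows that $a\ge\frac12(T/2-64a)$, so $a\ge T/132$.

*Case 2.* Flip the state of the position with the least $U_i$. This gives an adjacent stream with the same law, and changes the total by at least $Q(\min_iU_i)$. For each such pair, the two output laws are within total variation distance $1-e^{-1}+\delta<2/3$. Their expected errors at step $n$ therefore sum to at least a third of the change. Averaging,
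$$\mathbb E|Z_n|\ge\frac16\int_0^\infty\big(1-(1-G(x))^n\big)dx\ge\frac1{12}\int_0^\infty\min(nG(x),1)\,dx\ge\frac{\epsilon T}{12}.$$

Now combine these bounds with (5) and Propositions 8 and 9. In Case 1, $\tilde y=y$, and Fact 1(c) with $a=a_0$ completes the proof of Theorem 1. In Case 2, $\tilde y=\epsilon y$, and Fact 1(a) gives $f(\tilde y)\gtrsim\epsilon f(y)$. Fact 1(c) with $a=a_0/\epsilon$ then completes the proof of Theorem 2. ∎

## VII. Evaluation on Specific Distributions

### A. Light-Tailed Distributions

A distribution is light-tailed in the sense of [1] if its tail is at most $p^{x/x_p}$ for $x\ge x_p=Q(p)$. Let $G$ equal this bound for $x\ge x_p$, and $1$ below $x_p$. Assume $p\le1/2$ and $\epsilon n\ge2$, and put
$$\tau=x_p\max\big(1,\ \ln(\epsilon n)/\ln(1/p)\big).$$
Then $y(x)\ge\sqrt{\epsilon n}$ for $x<\tau/2$, and $y(x)\le2^{1-x/\tau}$ for $x\ge\tau$. For $\delta\le1/n$ it follows that
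$$\Psi_{\rm step}\asymp\frac\tau\epsilon\log^{3/2}(\epsilon n),\qquad \Psi_{\max}\asymp\frac\tau\epsilon\log^2(\epsilon n).$$

If $x_p\ge1$, then $r_k\le k+1$ gives $\Delta\lesssim\tau\log(2\tau)/\epsilon$ for every distribution in the class. Up to this additive term, Theorem 3 recovers the rate of [1]. It does so with $\delta=0$, from the first step, and without knowing $p$, $B$ or $n$.

For the exponential distribution, with fixed $\epsilon$, $\delta\le1/n$ and large $n$, Proposition 9 shows that $(\alpha,0.02)$-usefulness requires $\alpha=\Omega(\log^{5/2}n)$. So $\tau$ cannot be replaced by a fixed quantile in the error bound.

### B. Comparison with a Single Threshold

The table gives orders of growth for fixed $\epsilon$ and $\delta\le1/n$. Its entries come from substituting each tail in (2) and in Definition 1.

| Distribution | Minimum of (2) over $\tau$ | Optimal $\mathrm{err}_{\rm step}$ | Optimal $\mathrm{err}_{\max}$ |
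|---|---|---|---|
| Weibull, $G=e^{-x^a}$ | $\log^{3/2+1/a}n$ | $\log^{3/2+1/a}n$ | $\log^{2+1/a}n$ |
| Lognormal type, $G=e^{-\ln^2x}$ for $x\ge1$ | $e^{\sqrt{\ln n}}\log^{3/2}n$ | $e^{\sqrt{\ln n}}\log^{3/4}n$ | $e^{\sqrt{\ln n}}\log n$ |
| Pareto, $G=x^{-a}$ for $x\ge1$, $a>1$ | $n^{1/a}\log^{\frac32(1-1/a)}n$ | $n^{1/a}$ | $n^{1/a}$ |
| Uniform on $[0,1]$, with mass $\frac{\ln^2n}{n}$ moved to $\frac12\ln n$ | $\log^{5/2}n$ | $\log^{3/2}n$ | $\log^2n$ |

For large $n$ the last distribution is light-tailed, with $p=1/e$. In the Pareto row, Section VI-D shows that error of order $n^{1/a}$ is needed even to release only the final sum.

### C. Does the Distribution Need to Be Known?

We have $r\le2+\log_2B$ when $X\le B$, where $B\ge1$. Also $r<\infty$ whenever $\limsup_{x\to\infty}G(2x)/G(x)<1$, since $g_k/g_i$ then decays geometrically in $k-i$. This covers the first three rows of the table. In the last row $\Delta=O(\log n\log\log n)$. The mechanism of Theorem 3 therefore attains every optimal rate in the table.

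**Corollary 10.** Suppose $F$ is not a point mass and $r<\infty$. For all $n$ and $\delta$, the error of the mechanism of Theorem 3 exceeds that of the best offline mechanism designed for $F$ by at most a factor depending only on $F$ and $\epsilon$.

*Proof.* For $x\ge\max(1,2\mu)$ we have $G(x)\le G^*(x/2)$. Since $G^*(0)>0$, right-continuity then gives $b=b(F)$ with $G(x)\le bG^*(x/b)$ for all $x$. By Fact 1, $\Psi(G)\le C_b\Psi(G^*)$. Apply Theorems 2 and 3. ∎

Without regularity, $\Delta$ cannot be dropped. Take $\epsilon=1$ and $\delta=0$, and suppose one mechanism had $\mathrm{err}_{\rm step}\lesssim\Psi_{\rm step}(G)$ for every distribution. On the zero stream its $n$th output exceeds $n/2$ with probability $O(\log^{3/2}n/n)$. By (1), this probability is $o(1)$ on streams with at most $\frac12\ln n$ nonzero values.

Now let $X=n$ with probability $\ln n/(4n)$, and $X=0$ otherwise. With probability $1-o(1)$ the stream has between $\frac18\ln n$ and $\frac12\ln n$ nonzero values. The error is therefore $\Omega(n\log n)$, which is the order of $\Delta$. But $\Psi_{\rm step}=O(n(\log\log n)^{3/2})$, a contradiction.

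## VIII. Related Work

Wang et al. [4] replace the quantile of [1] by a threshold chosen with the exponential mechanism to balance noise against bias. They also prune the lowest levels of the tree. Tao et al. [5] use a tree with a growing threshold for heavy-tailed rewards. Dong, Luo and Yi [6] need no prior bound, and obtain error proportional to the largest contribution so far, times polylogarithmic factors. Their guarantee covers arbitrary streams and user-level privacy, which ours does not. On random streams we determine which of the logarithmic factors are necessary.

Our mechanism draws on several known ideas. Dong et al. [11] split values into dyadic classes, with parallel composition, for one-shot sums. Our choice of $K$ is a form of threshold selection by the exponential mechanism, as in [4]. Grouping steps into blocks to shorten the tree is standard; see [8]. Dwork et al. [12] shorten the tree for sparse binary streams by a private partition of time. That costs an additive $\log n$, which is necessary for worst-case streams with at least $\log n$ events [13]. We give each magnitude its own schedule, and use independence to avoid this cost.

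The closest lower bounds are those of Bairaktari, Dahl and Larsen [7] and of Harrison and Leeman [8] for binary streams. Their rates correspond to $G=\mathbf 1_{[0,1)}$ in Theorem 1. Accumulating the range of the error along a tree is due to [7]. Probes, clipped path scores and their martingale analysis are due to [8], and Lemma 7 and Proposition 8 adapt them. Hiding a few flipped bits in a random block is due to Andersson et al. [14], who proved an $\Omega(\log n/\epsilon)$ bound for uniform bits. The new steps here are the embedding of all magnitudes in an arbitrary given distribution, the addition of their contributions across bands, and the use of a robust probe to bound $(\alpha,\beta)$-usefulness.

## IX. Conclusion

The cost of privately releasing the running sum of a random stream is an integral over magnitudes, in which each magnitude pays according to how often it occurs. One counter per magnitude attains this cost, and its schedule can be learned privately from the stream.

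We have not optimized the constants, and those in the lower bounds are large. Theorem 1 is tight jointly in $G$, $n$, $\epsilon$ and $\delta$, whereas the lower-bound constant in Theorem 2 depends on $\epsilon$. The exact dependence on $\epsilon$ for a single known distribution remains open, as does the case of dependent observations.
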